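\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\smax}{smax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}

\begin{document}

\title{Accelerated Coordinate Descent: The Cost of Removing Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many partial derivatives a deterministic method needs in the worst case to minimize an $\alpha$-strongly convex function of $d$ variables which is $L$-smooth in each coordinate. For large $d$ and $\kappa=L/\alpha\geq 2$, reaching relative error $\epsilon\leq 1/2$ takes $\min\{d^{3/2}\sqrt{\kappa},d^2\}\log(1/\epsilon)$ queries, up to powers of $\log(d\kappa)$. The lower bound holds for every deterministic method, even one which sees function values and differentiates in arbitrary directions. Thus assembling full gradients is nearly optimal, and for $\kappa\leq d$ randomized accelerated coordinate descent beats every deterministic method by a factor of nearly $\sqrt d$. For unequal smoothness constants with $2\alpha\leq L_i\leq d^{3/4}\alpha$, we show that the factor $\sum_i (L_i/\alpha)^{1/2}$ in the randomized bound becomes $(\sum_i (L_i/\alpha)^{1/3})^{3/2}$, up to a factor $d^{o(1)}$. This is attained by nesting discretizations of damped Hamiltonian dynamics with different step sizes.
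\end{abstract}

\section{Introduction}
Coordinate methods are a standard way of solving
\begin{equation}
    \argmin_{x\in\R^d} f(x)
\end{equation}
when $d$ is large and one partial derivative costs much less than a gradient. Suppose that $f$ is $\alpha$-strongly convex and $L_i$-smooth along the $i$-th coordinate. Accelerated coordinate descent, introduced in \cite{nesterov2012} and refined in \cite{leesidford,allenzhu,nesterovstich}, reduces the expected objective error by a factor $\epsilon$ using
\begin{equation}\label{randomized}
    O\Big(\sum_{i=1}^d\sqrt{L_i/\alpha}\,\log(1/\epsilon)\Big)
\end{equation}
randomly chosen partial derivatives.

Siegel \cite{siegel} obtains both \eqref{randomized} and the rate of accelerated gradient descent \cite{nesterov1983} from a single scheme for the damped Hamiltonian dynamics
\begin{equation}\label{dynamics}
    \dot x=v,\qquad \dot v=-2\sqrt{\alpha}\,v-\nabla f(x).
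\end{equation}
If all $L_i$ equal $L$, the version with full gradients spends $d$ partial derivatives to advance time by $(dL)^{-1/2}$. For the same cost, the version with random coordinates advances by $L^{-1/2}$. Siegel points out that the second version is not strictly a discretization of \eqref{dynamics}. This raises the question of whether the factor $\sqrt d$ comes from handling the coordinates separately or from the randomness itself.

Many deterministic alternatives have been studied. Accelerated cyclic methods are analyzed in \cite{beck,lin}, but their general guarantees do not match \eqref{randomized}. Sun and Ye \cite{sunye} showed that, without acceleration, cyclic coordinate descent can be slower than its randomized version by a factor of order $d^2$. Greedy methods \cite{lu} in general read the whole gradient in order to select a coordinate. Recent lower bounds for coordinate methods \cite{ligrigas,lobanov} assume that the iterates stay in the span or the support of the observed derivatives. These results leave open the possibility that some other deterministic rule, chosen adaptively and using all past information, attains \eqref{randomized}.

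Our main contribution is to rule this out. Theorem \ref{main} shows that, for equal constants with $\kappa=L/\alpha\geq2$ and large $d$, every deterministic method needs $\min\{d^{3/2}\sqrt\kappa,d^2\}\log(1/\epsilon)$ queries in the worst case, up to powers of $\log d$. Up to logarithms, this is the cost of forming each gradient in full and running either accelerated gradient descent or a cutting plane method. To our knowledge, it is the first polynomial separation between randomized coordinate descent and all deterministic methods. We also treat unequal constants. For $2\alpha\leq L_i\leq d^{3/4}\alpha$, the deterministic complexity is
\begin{equation}\label{cuberoot}
    \Big(\sum_{i=1}^d(L_i/\alpha)^{1/3}\Big)^{3/2}\log(1/\epsilon)
\end{equation}
up to a factor $d^{o(1)}$. Throughout, we count queries only and assume exact arithmetic.

The lower bound starts from the chain of affine functions of Nemirovski and Yudin \cite{ny}, smoothed locally as in \cite{guzman}. We group queries into rounds, as Woodworth and Srebro \cite{woodworth} did to separate deterministic from randomized methods for finite sums. Those constructions need the dimension to be at least of the order of the number of queries. Here the dimension is $d$ and there may be almost $d^2$ queries. The key to our argument is to replace each affine function by slightly tilted tangent planes of the conjugate of a logarithmic barrier. This is related to the wall function used for parallel lower bounds in \cite{wall}, and to the thinness of the convex hull of polynomially many points \cite{barany}.

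Section \ref{model} states the main theorem, and Section \ref{intuition} explains the idea of its proof. Section \ref{blocks} prepares three lemmas, and Sections \ref{constant} and \ref{high} prove the lower bound. In Section \ref{multirate} we return to the dynamics \eqref{dynamics} and establish \eqref{cuberoot}. Section \ref{convex} removes strong convexity, and we close with some open questions.

\section{The Complexity of Deterministic Methods}\label{model}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Ball(z,r)$ for a closed ball. The letters $c$, $C$ and $d_0$ denote positive absolute constants, which may change from line to line. A function is $M$-smooth if its gradient is $M$-Lipschitz. For a convex function this is equivalent to $f(x+h)\leq f(x)+\langle\nabla f(x),h\rangle+\frac M2\|h\|^2$ for all $x,h$.

\begin{definition}
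A differentiable function $f$ is coordinate-wise $L_i$-smooth if $|\partial_if(x+te_i)-\partial_if(x)|\leq L_i|t|$ for all $x$, $t$ and $i$.
\end{definition}

\begin{definition}
A query is a pair $(x,v)\in\R^d\times\R^d$, and its answer is $(f(x),\langle\nabla f(x),v\rangle)$. A deterministic method chooses each query, and finally an output $\hat x$, as an arbitrary function of the previous answers. We let $N(\epsilon)$ be the least number of queries with which some deterministic method guarantees
$$f(\hat x)-\min f\leq\epsilon\,(f(0)-\min f)$$
for every $\alpha$-strongly convex, coordinate-wise $L_i$-smooth $f$ on $\R^d$.
\end{definition}

The method may depend on $d$, $\alpha$, $\epsilon$ and the $L_i$. Taking $v=e_i$ gives a partial derivative. So the model includes cyclic, greedy and block coordinate methods, each charged for the derivatives it reads, as well as derivative-free methods.

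We will use the following standard bound several times.

\begin{lemma}\label{jensen}
Let $f$ be convex and coordinate-wise $L_i$-smooth, and let $\theta_1,\dots,\theta_d>0$ sum to one. Then
$$f(x+h)\leq f(x)+\langle\nabla f(x),h\rangle+\frac12\sum_i\frac{L_i}{\theta_i}h_i^2.$$
In particular, if all $L_i$ equal $L$, then $f$ is $dL$-smooth.
\end{lemma}
\begin{proof}
By convexity, $f(x+h)\leq\sum_i\theta_if(x+\theta_i^{-1}h_ie_i)$. Now bound each term using smoothness along its coordinate.
\end{proof}

\begin{theorem}\label{main}
Let $d\geq d_0$, let all $L_i$ equal $L$, and suppose that $\kappa=L/\alpha\geq2$ and $0<\epsilon\leq1/2$. Then
$$c\,\frac{\min\{d^{3/2}\sqrt\kappa,\,d^2\}}{\log^{3/2}d}\Big(1+\frac{\log(1/\epsilon)}{\log d}\Big)\leq N(\epsilon)\leq C\min\Big\{d^{3/2}\sqrt\kappa\,\log\frac1\epsilon,\ d^2\log\frac{d\kappa}{\epsilon}\Big\}.$$
\end{theorem}

For $\kappa\leq d$ the two sides differ by a factor $O(\log^{5/2}d)$. The gap with \eqref{randomized} is already present when $\kappa=2$. In that case $O(d)$ random partial derivatives halve the expected error, while a deterministic method needs almost $d^{3/2}$.

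\begin{proof}[Proof of the upper bound]
A gradient costs $d$ queries. By Lemma \ref{jensen}, accelerated gradient descent needs $O(\sqrt{d\kappa}\log(1/\epsilon))$ gradients. For the second bound, the minimizer lies in $\Ball(0,R)$ with $R=\|\nabla f(0)\|/\alpha$. On this ball $f$ varies by at most $2dLR^2$, while $f(0)-\min f\geq\alpha^2R^2/(2dL)$. The center of gravity method reduces the error to a fraction $\delta$ of the variation using $O(d\log(1/\delta))$ gradients \cite[Theorem 2.1]{bubeck}, and we take $\delta=\epsilon/(2d\kappa)^2$.
\end{proof}

\section{Intuition Behind the Lower Bound}\label{intuition}
This section is informal, and the proofs do not depend on it.

Quadratic objectives cannot give Theorem \ref{main}. The Hessian has trace at most $dL$, so at most $k$ of its eigenvalues exceed $dL/k$. The conjugate gradient method therefore halves the error in $O(k+\sqrt{d\kappa/k})$ iterations \cite{axelsson}. With the best $k$, this costs only $O(d^{4/3}\kappa^{1/3})$ queries.

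Consider instead a smoothed maximum of $T$ affine functions $\langle u_j,x\rangle-j$, which we call links. Let the $u_j$ be orthogonal, with entries of order one. The coordinate-wise smoothness is then of order one. The point $-\frac Td\sum_ju_j$ lowers every link by about $T$ and has squared norm about $T^3/d$. So we can afford strong convexity of order $d/T^2$, which means that $T\approx\sqrt{d\kappa}$. We would like each link to cost a round of about $d$ queries.

During round $j$, an adversary can pretend that link $j$ is a horizontal floor. When the round is over, it tilts the floor in a direction $u_j$ which none of the queries in that round could have detected. This imposes only a few linear equations per query. It is possible because the method is deterministic, so that its queries are known before the objective is fixed.

The difficulty lies with the earlier rounds. Their query points may span $\R^d$, and a tilted plane would then change some of the old answers. We therefore use a curved floor and keep only its tangent planes at the points queried in round $j$. The tangent plane at $x$ lies below the floor at an old point $x'$ by about $\|x'-x\|^2$. A random tilt raises it there by only about $\|x'-x\|$, so the net rise is bounded by a constant. The curvature does not obstruct the way to the minimizer, since we keep only polynomially many planes, and they are all nearly flat in the directions chosen later.

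Finally, the floor must have bounded partial derivatives, or else the smoothed maximum would lose its coordinate-wise smoothness. Hence its curvature has to fade at large distances, and the tilt has to fade with it. The conjugate of the logarithmic barrier of the cube lets us arrange both.

\section{The Building Blocks}\label{blocks}
\subsection{A Local Smooth Maximum}
Fix an integer $T\geq1$ and let $\psi(p)=(p+1/T)\log(1+Tp)$. For a vector $b$ with at most $T$ entries, define
$$\smax(b)=\max_p\sum_k\big(p_kb_k-\psi(p_k)\big),$$
where $p$ ranges over probability vectors.

\begin{lemma}\label{smax}
The function $\smax$ is differentiable, its gradient is the maximizer $p(b)$, and
$$\|p(b)-p(b')\|_1\leq2\|b-b'\|_\infty,\qquad \max_kb_k-2\log(1+T)\leq\smax(b)\leq\max_kb_k.$$
Appending entries which are at most $\max_kb_k-\log(1+T)$ leaves the value unchanged and pads $p(b)$ with zeros.
\end{lemma}
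\begin{proof}
We have $\psi''(p)=(p+1/T)^{-1}$ and $\sum_k(p_k+1/T)\leq2$. By Cauchy--Schwarz, $\sum_k\psi(p_k)$ is $\frac12$-strongly convex in the $\ell_1$ norm, which gives the claims about the gradient. The bounds on the value follow from $\psi\geq0$, $\psi(0)=0$ and $\psi(1)\leq2\log(1+T)$. The multiplier of the constraint $\sum_kp_k=1$ is at least $\max_kb_k-\psi'(1)$. Since $\psi'(1)-\psi'(0)=\log(1+T)$, the padded vector still satisfies the optimality conditions.
\end{proof}

\subsection{Joining Tangent Planes}
The next lemma is a form of smooth convex interpolation \cite{taylor,drori}.

\begin{lemma}\label{join}
Let $\ell_q$ be finitely many affine functions with gradients $g_q$. There is a convex, $3$-smooth function $G$ whose gradients lie in the convex hull of the $g_q$, such that for all $x,g\in\R^d$,
$$\max_q\ell_q(x)\leq G(x)\leq\max_q\Big(\ell_q(x)+\frac16\|g_q-g\|^2\Big).$$
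\end{lemma}
\begin{proof}
For a probability vector $\theta$ write $\bar g=\sum_q\theta_qg_q$, and set
$$G(x)=\max_\theta\sum_q\theta_q\Big(\ell_q(x)+\frac16\|g_q-\bar g\|^2\Big).$$
Point masses give the lower bound. The upper bound holds because $\bar g$ minimizes $\sum_q\theta_q\|g_q-g\|^2$ over $g$. The expression being maximized equals $\langle\bar g,x\rangle-\frac16\|\bar g\|^2$ plus a linear function of $\theta$ which does not involve $x$. So $G$ is the conjugate of a $\frac13$-strongly convex function whose domain is the convex hull of the $g_q$.
\end{proof}

\subsection{The Curved Floor}
Let $B(y)=-\sum_i\log(1-y_i^2)$ on $(-1,1)^d$. Its Hessian is diagonal and at least $2I$, and $B(y)\geq\|y\|^2$. For a subspace $E\subset\R^d$, define the floor
\begin{equation}\label{floor}
    \Phi(x)=\max_{y\in E\cap(-1,1)^d}\big(\langle x,y\rangle-B(y)\big).
\end{equation}
Then $\Phi\geq0$, $\Phi(0)=0$, and shrinking $E$ can only decrease $\Phi$. The maximizer $y(x)$ is the gradient of $\Phi$, and $x-\nabla B(y(x))$ is orthogonal to $E$.

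Let the columns of $V$ be an orthonormal basis of $E$. For a diagonal matrix $\Lambda\succeq2I$, put $H[\Lambda]=V(V^T\Lambda V)^{-1}V^T$. This symmetric matrix has range $E$ and satisfies
\begin{equation}\label{Hfacts}
    0\preceq H[\Lambda]\preceq\tfrac12I,\qquad H[\Lambda]\Lambda z=z\ \text{ for }z\in E,\qquad\|H[\Lambda]\Lambda^{1/2}\|^2=\|H[\Lambda]\|\leq\tfrac12.
\end{equation}
We write $H(x)=H[\nabla^2B(y(x))]$, which is the Hessian of $\Phi$. The following estimates are versions of self-concordance \cite{nn} and strong self-concordance \cite{laddha}. What matters for us is that the constants do not depend on $d$ or $E$.

\begin{lemma}\label{floorlemma}
Let $y,H$ and $y',H'$ be the gradient and Hessian of $\Phi$ at $x$ and at $x'$, and let $D=\Phi(x')-\Phi(x)-\langle y,x'-x\rangle$. Then
\begin{equation}\label{differences}
    \|y'-y\|\leq\sqrt D,\qquad\|H'-H\|_F\leq5\sqrt D.
\end{equation}
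Moreover, at least one of the following holds:
\begin{enumerate}
    \item[(a)] $\|H(x'-x)\|\leq6D$;
    \item[(b)] $\|H(x'-x)\|\leq\frac12$ and $\|H(x'-x)-(y'-y)\|\leq6D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\sigma_i^\pm=1\pm y_i$ and $t_i^\pm=(1\pm y_i)/(1\pm y_i')$. Let $\Lambda$ and $\Lambda'$ be the Hessians of $B$ at $y$ and $y'$, so that
$$\Lambda_{ii}=\sum_\pm(\sigma_i^\pm)^{-2},\qquad\Lambda_{ii}'=\sum_\pm(t_i^\pm)^2(\sigma_i^\pm)^{-2}.$$
Since $x'-\nabla B(y')$ is orthogonal to $y-y'$,
\begin{equation}\label{bregman}
    D=B(y)-B(y')-\langle\nabla B(y'),y-y'\rangle=\sum_{i,\pm}\big(t_i^\pm-1-\log t_i^\pm\big)\geq\sum_{i,\pm}\frac{(t_i^\pm-1)^2}{2(1+|t_i^\pm-1|)}.
\end{equation}
The first bound in \eqref{differences} follows because $B$ is $2$-strongly convex.

Call an index $i$ close if $|t_i^\pm-1|\leq\frac12$ for both signs. By \eqref{bregman}, at most $12D$ indices are not close. For a close index, $\tau_i=(\Lambda_{ii}'/\Lambda_{ii})^{1/2}$ lies between $t_i^+$ and $t_i^-$, so $|\tau_i-\tau_i^{-1}|\leq3\max_\pm|t_i^\pm-1|$. Using \eqref{bregman} again, the sum of $(\tau_i-\tau_i^{-1})^2$ over close indices is at most $27D$. Let $\Lambda''$ agree with $\Lambda'$ on the close indices and with $\Lambda$ on the others, and put $H''=H[\Lambda'']$. By \eqref{Hfacts} we have $H-H''=H(\Lambda''-\Lambda)H''$, and hence
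$$\|H-H''\|_F\leq\tfrac12\big\|\Lambda^{-1/2}(\Lambda''-\Lambda)(\Lambda'')^{-1/2}\big\|_F\leq\tfrac12\sqrt{27D}.$$
Likewise $H''-H'=H''(\Lambda'-\Lambda'')H'$ has rank at most $12D$. Its operator norm is at most $\frac12$, so its Frobenius norm is at most $\frac12\sqrt{12D}$. Adding the two estimates proves \eqref{differences}.

For the last claim, suppose that a vector $z$ has entries $z_i=\sum_\pm\mp\zeta_i^\pm/\sigma_i^\pm$. Then \eqref{Hfacts} and Cauchy--Schwarz give
$$\|Hz\|^2\leq\|\Lambda^{-1/2}z\|^2\leq\sum_{i,\pm}(\zeta_i^\pm)^2.$$
We apply this to two vectors. The vector $z=\nabla B(y')-\nabla B(y)$ has $\zeta_i^\pm=t_i^\pm-1$ and $Hz=H(x'-x)$. The vector $z=\nabla B(y')-\nabla B(y)-\Lambda(y'-y)$ has $\zeta_i^\pm=(t_i^\pm-1)^2/t_i^\pm$ and $Hz=H(x'-x)-(y'-y)$.

Let $r^2=\sum_{i,\pm}(t_i^\pm-1)^2$. The first vector gives $\|H(x'-x)\|\leq r$, and \eqref{bregman} gives $D\geq r^2/(2+2r)$. If $r\geq\frac12$, then $r\leq6D$ and (a) holds. Otherwise every $t_i^\pm\geq\frac12$, and the second vector gives $\|H(x'-x)-(y'-y)\|\leq2r^2\leq6D$, so (b) holds.
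\end{proof}

\section{The Lower Bound at Constant Accuracy}\label{constant}
We now construct the hard objective. It is convenient to build its convex part first.

\begin{theorem}\label{core}
Let $d\geq d_0$, $2\leq\kappa\leq d$ and $a=55/\kappa$. There are an integer $N_0\geq c\,d^{3/2}\sqrt\kappa/\log^{3/2}d$ and a number $\Delta\in[1,d]$, depending only on $d$ and $\kappa$, with the following property. For every deterministic method making at most $N_0$ queries, there are a convex, coordinate-wise $11$-smooth function $F$ with $\|\nabla F\|_\infty\leq2$, and a point $w$, such that
\begin{enumerate}
    \item[(i)] $F(0)\leq0$, and $F\geq-2\Delta$ at the origin and at every point queried when the method is run on $F$;
    \item[(ii)] $F(w)\leq-6\Delta$ and $\frac a2\|w\|^2\leq\Delta$.
\end{enumerate}
\end{theorem}

The proof uses random signs, but only to show that a suitable $F$ exists. The function $F$ depends on the method and is fixed before the method is run.

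\begin{proof}
For a small absolute constant $c_0$, we use $T$ rounds of $m$ queries, where
$$T=\Big\lfloor\frac{c_0\sqrt{d\kappa}}{\log^{3/2}d}\Big\rfloor,\qquad m=\Big\lfloor\frac d{24}\Big\rfloor,\qquad N_0=mT-1.$$
The remaining parameters are
$$\gamma=2\log d,\qquad\Delta=T\gamma,\qquad\beta=4\sqrt{\log d},\qquad\eta=\frac1{12\beta},\qquad h=\frac{240\Delta}{\eta d}.$$
We need the inequalities
\begin{equation}\label{parameters}
    T\leq\frac d8,\qquad h\eta\leq\frac14,\qquad\beta\sqrt{Td}\leq\frac d{80},\qquad h\beta^2T\leq\frac{\eta d}{80},\qquad ah^2dT\leq2\Delta.
\end{equation}
Since $\kappa\leq d$, the ratios of their left sides to their right sides are $O(c_0)$, $O(c_0)$, $O(\sqrt{c_0})$, $O(c_0^2)$ and $O(c_0^2)$. So they hold when $c_0$ is small enough. For large $d$ we also have $T\geq1$ and $1\leq\Delta\leq d$.

Insert an initial query at the origin, and pad the method so that there are exactly $mT$ queries $(x_q,v_q)$. Let $Q_j$ be the set of indices in round $j$.

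\medskip\noindent\emph{The construction.}
Suppose that vectors $u_1,\dots,u_{j-1}$ and functions $F_1,\dots,F_{j-1}$ have been chosen. Let $E_j$ be the orthogonal complement of these vectors. Let $\Phi_j$ be the floor \eqref{floor} for $E_j$, with gradient $y_j(x)$ and Hessian $H_j(x)$. We answer the queries of round $j$ using the function
\begin{equation}\label{temporary}
    \smax\big(F_1(x)-\gamma,\ \dots,\ F_{j-1}(x)-(j-1)\gamma,\ \Phi_j(x)-j\gamma\big).
\end{equation}
For $q\in Q_j$ abbreviate $y_q=y_j(x_q)$ and $H_q=H_j(x_q)$. When the round ends, define
$$W_j=\{u\in E_j:\ u\text{ is orthogonal to }y_q,\ H_qx_q\text{ and }H_qv_q\text{ for all }q\in Q_j\}.$$
This subspace has dimension at least $d-T-3m\geq3d/4$. Draw a fresh uniform vector $\xi_j\in\{-1,1\}^d$, and let $u_j$ be its orthogonal projection onto $W_j$. Define the tilted gradients
$$g_j(x)=y_j(x)+\eta H_j(x)u_j,\qquad g_q=g_j(x_q)\in E_j,$$
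and the tilted planes
\begin{equation}\label{planes}
    \ell_q(x)=\Phi_j(x_q)+\langle g_q,x-x_q\rangle=\langle g_q,x\rangle-B(y_q).
\end{equation}
The second equality uses $u_j\perp H_qx_q$. Let $F_j$ be the function which Lemma \ref{join} builds from the planes $\ell_q$ with $q\in Q_j$. After the last round, set
$$F(x)=\smax\big(F_1(x)-\gamma,\dots,F_T(x)-T\gamma\big),\qquad w=-h\sum_{j=1}^Tu_j.$$

\medskip\noindent\emph{Choosing the signs.}
We claim that for some outcome of $\xi_1,\dots,\xi_T$, the following three inequalities hold for every $j$ and every $q\in Q_j$:
\begin{align}
    \|Au_j\|&\leq\beta\|A\|_F,\label{R1}\\
    -\sum_{k>j}\langle g_q,u_k\rangle&\leq\beta\sqrt T\,\|g_q\|,\label{R2}\\
    \langle u_j,H_qu_j\rangle&\geq d/20-\|y_q\|^2.\label{R3}
\end{align}
In \eqref{R1}, $A$ is any row of $H_q$, or any of
$$H_j(x')-H_q,\qquad\big(H_q(x'-x_q)\big)^T,\qquad\big(H_q(x'-x_q)-y_j(x')+y_q\big)^T,$$
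where $x'$ is a point queried in one of the rounds $1,\dots,j$.

The queries of round $j$, the subspace $W_j$ and these matrices $A$ are all determined by $\xi_1,\dots,\xi_{j-1}$. Hoeffding's inequality in Hilbert space \cite[Theorem 3.5]{pinelis} gives $\mathbb P(\|A\xi\|>\beta\|A\|_F)\leq2e^{-\beta^2/2}=2d^{-8}$ for a fixed matrix $A$ and uniform signs $\xi$. Composing $A$ with a projection does not increase its Frobenius norm. So each of the $O(d^4)$ instances of \eqref{R1} fails with probability at most $2d^{-8}$.

For \eqref{R2}, the vector $g_q$ is determined by $\xi_1,\dots,\xi_j$. Thus for $k>j$ and real $\lambda$,
$$\mathbb E\big[e^{\lambda\langle g_q,u_k\rangle}\mid\xi_1,\dots,\xi_{k-1}\big]\leq e^{\lambda^2\|g_q\|^2/2}.$$
Conditioning on $\xi_1,\dots,\xi_j$ and applying the Chernoff bound, we see that \eqref{R2} fails with probability at most $d^{-8}$.

Inequality \eqref{R3} is trivial if $\|y_q\|^2>d/16$. Otherwise at most $d/4$ entries of $y_q$ exceed $\frac12$ in absolute value. Let $Z$ consist of the vectors in $W_j$ which vanish on those entries, and let $\Pi$ be the projection onto $Z$. Then $\dim Z\geq d/2$. On the remaining entries, the diagonal of $\nabla^2B(y_q)$ is at most $5$. Testing with $z=\Pi\xi_j/5$ gives
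$$\langle u_j,H_qu_j\rangle=\max_{z\in E_j}\big(2\langle u_j,z\rangle-\langle z,\nabla^2B(y_q)z\rangle\big)\geq\tfrac15\|\Pi\xi_j\|^2.$$
The projection $\Pi$ is determined by $\xi_1,\dots,\xi_{j-1}$. By the Hanson--Wright inequality \cite{hw}, a fixed projection of rank at least $d/2$ satisfies $\mathbb P(\|\Pi\xi\|^2<d/4)\leq2e^{-cd}$. A union bound proves the claim for large $d$, and we fix such an outcome.

\medskip\noindent\emph{Smoothness.}
Applying \eqref{R1} to the rows of $H_q$ gives $\|g_q\|_\infty\leq1+\eta\beta/2\leq2$. So each $F_j$ is convex and $3$-smooth, with $\|\nabla F_j\|_\infty\leq2$. The function $F$ is a maximum of convex functions, and $\nabla F=\sum_jp_j\nabla F_j$, where $p$ is the probability vector of Lemma \ref{smax}. In particular $\|\nabla F\|_\infty\leq2$. Moving $x$ by $te_i$ changes each $F_j$ by at most $2|t|$, and so changes $p$ by at most $4|t|$ in $\ell_1$. Hence $\partial_iF$ changes by at most $3|t|+2\cdot4|t|=11|t|$.

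\medskip\noindent\emph{Consistency of the answers.}
Let $q\in Q_j$, and let $x'$ be queried in one of the rounds $1,\dots,j$. Apply Lemma \ref{floorlemma} to $\Phi_j$ with $x=x_q$. From \eqref{differences} and \eqref{R1},
\begin{equation}\label{gradientgap}
    \tfrac16\|g_q-g_j(x')\|^2\leq\tfrac16(1+5\eta\beta)^2D\leq D/2.
\end{equation}
By the definition of $D$,
$$\ell_q(x')=\Phi_j(x')-D+\eta\langle u_j,H_q(x'-x_q)\rangle.$$
We bound the last term using \eqref{R1}. In case (a) of the lemma it is at most $6\eta\beta D=D/2$. In case (b) it is at most $\eta\beta/2\leq1$. If $x'$ is queried in round $j$ itself, then $u_j$ is orthogonal to $y_j(x')-y_q$, so the term is at most $D/2$ in case (b) as well. Lemma \ref{join} with $g=g_j(x')$ now yields
\begin{equation}\label{hidden}
    F_j(x')\leq\begin{cases}\Phi_j(x')&\text{if $x'$ is queried in round $j$,}\\ \Phi_j(x')+1&\text{if $x'$ is queried in an earlier round.}\end{cases}
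\end{equation}

Fix $q\in Q_j$. Since $F_j\geq\ell_q$, the first case of \eqref{hidden} shows that $\ell_q$ touches $F_j$ at $x_q$. Thus $F_j(x_q)=\Phi_j(x_q)$ and $\nabla F_j(x_q)=g_q$. Because $u_j\perp H_qv_q$, we also have $\langle g_q,v_q\rangle=\langle y_q,v_q\rangle$. So $F_j$ and $\Phi_j$ give the same answer to query $q$. For $k>j$, the second case of \eqref{hidden} and $\Phi_k\leq\Phi_j$ give
$$F_k(x_q)-k\gamma\leq F_j(x_q)-j\gamma-(\gamma-1).$$
As $\gamma-1\geq\log(1+T)$, Lemma \ref{smax} shows that these later entries affect neither the value nor the gradient at $x_q$. Therefore $F$ gives the same answer as \eqref{temporary}. By induction, the method makes exactly the queries $(x_q,v_q)$ when it is run on $F$.

Since $\Phi_j\geq0$ and $\gamma\geq2\log(1+T)$, we have $F(x_q)\geq-(T+1)\gamma\geq-2\Delta$. The origin is queried in the first round, so $F(0)\leq\Phi_1(0)-\gamma\leq0$. This proves (i).

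\medskip\noindent\emph{The value at $w$.}
The $u_j$ are orthogonal and have norm at most $\sqrt d$. So $\frac a2\|w\|^2\leq\frac a2h^2dT\leq\Delta$ by \eqref{parameters}.

Let $q\in Q_j$. The vector $g_q$ is orthogonal to $u_1,\dots,u_{j-1}$, the vector $y_q$ is orthogonal to $u_j$, and $\|g_q\|\leq\|y_q\|+\eta\sqrt d$. Hence \eqref{R2} and \eqref{R3} give
$$\langle g_q,w\rangle\leq-h\eta\Big(\frac d{20}-\|y_q\|^2\Big)+h\beta\sqrt T\big(\|y_q\|+\eta\sqrt d\big).$$
Next apply \eqref{gradientgap} with $x'=0$, for which $D=B(y_q)\geq\|y_q\|^2$. Together with \eqref{planes} and \eqref{parameters}, this shows that
\begin{align*}
    \ell_q(w)+\tfrac16\|g_q-g_j(0)\|^2&\leq\langle g_q,w\rangle-\tfrac12\|y_q\|^2\\
    &\leq-\frac{h\eta d}{20}+h\eta\beta\sqrt{Td}+h\beta\sqrt T\|y_q\|-\tfrac14\|y_q\|^2\\
    &\leq-\frac{h\eta d}{20}+h\eta\beta\sqrt{Td}+h^2\beta^2T\leq-\frac{h\eta d}{40}=-6\Delta.
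\end{align*}
By Lemma \ref{join}, $F_j(w)\leq-6\Delta$ for every $j$. So $F(w)\leq-6\Delta$, which proves (ii).
\end{proof}

\section{The Lower Bound at High Accuracy}\label{high}
To obtain the factor $\log(1/\epsilon)$, we place a small copy of the construction near the minimizer and repeat. The smoothness constants of the copies must not add up. We therefore make the objective exactly quadratic, both far away and near its minimizer.

\begin{lemma}\label{localize}
In the setting of Theorem \ref{core}, let $R=d^2$ and $\rho=d^{-4}$. For every deterministic method making at most $N_0$ queries, there are a function $P$ with Lipschitz gradient and a ball $\Ball(z,\rho)\subset\Ball(0,R)$ such that
\begin{enumerate}
    \item[(i)] $P$ vanishes outside $\Ball(0,R)$;
    \item[(ii)] $\nabla^2P\succeq-\frac a5I$ and $\partial_i^2P\leq11+\frac a5$ for all $i$, almost everywhere;
    \item[(iii)] $P(x)+\frac a2\|x\|^2-\frac a2\|x-z\|^2$ is constant on $\Ball(z,\rho)$;
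    \item[(iv)] when run on $P$, the method queries no point of $\Ball(z,\rho)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to one on $\Ball(0,\frac12)$ and to zero outside $\Ball(0,1)$. We can take $\|\nabla\chi\|,\|\nabla^2\chi\|\leq C$, independently of $d$. Suppose that $G_0$ and $G_1$ are convex and coordinate-wise $11$-smooth, and that on a ball $\Ball(x_0,r)$,
\begin{equation}\label{glue}
    |G_1-G_0|\leq\delta r^2,\qquad\|\nabla G_1-\nabla G_0\|\leq\delta r.
\end{equation}
Consider the glued function $G_0+\chi((x-x_0)/r)(G_1-G_0)$. By the product rule, its Hessian is almost everywhere within $C\delta$, in operator norm, of a convex combination of $\nabla^2G_0$ and $\nabla^2G_1$. Since $a\geq55/d$, the glued function satisfies (ii) whenever $\delta\leq3d^{-3/2}$ and $d$ is large.

A query to $\chi(x/R)F(x)$ can be answered using the same query to $F$. So running the given method on $\chi(x/R)F(x)$ defines a deterministic method for $F$, to which we apply Theorem \ref{core}. We have $|F(0)|\leq2d$ and $\|\nabla F\|\leq2\sqrt d$. Hence \eqref{glue} holds on $\Ball(0,R)$ with $G_0=0$, $G_1=F$ and $\delta=3d^{-3/2}$, and $\chi(x/R)F(x)$ satisfies (i) and (ii).

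Let $z$ minimize $f=F+\frac a2\|\cdot\|^2$. Then $\nabla F(z)=-az$, so $\|z\|\leq d^{3/2}$ and $\Ball(z,1/d)\subset\Ball(0,R/2)$. We have $f(z)\leq f(w)\leq-5\Delta$, while $f\geq-2\Delta$ at each query point. Since $f$ is $O(d)$-smooth and $\Delta\geq1$, no query point lies in $\Ball(z,1/d)$. We may therefore modify $F$ inside this ball without changing any answer.

Let $\ell$ be the tangent plane of $F$ at $z$, and define
$$\tilde F(x)=\ell(x)+\min_{\|u\|\leq\rho}(F-\ell)(x-u).$$
This function is convex and equals $\ell$ on $\Ball(z,\rho)$. If $u$ attains the minimum at $x$, then $\ell+(F-\ell)(\cdot-u)$ touches $\tilde F$ from above at $x$. So $\tilde F$ is differentiable with $\nabla\tilde F(x)=\nabla F(x-u)$, and it inherits the quadratic upper bounds of $F$. In particular, it is coordinate-wise $11$-smooth. Also $\|\nabla\tilde F-\nabla F\|\leq11d\rho$ and $\tilde F(z)=F(z)$. Thus \eqref{glue} holds on $\Ball(z,1/d)$ with $G_0=F$, $G_1=\tilde F$ and $\delta=11d^{-2}$.

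Let $P$ be this glued function on $\Ball(z,1/d)$, and let $P(x)=\chi(x/R)F(x)$ elsewhere. Then (i), (ii) and (iv) hold. On $\Ball(z,\rho)$, the function $P$ is affine with gradient $-az$, which gives (iii).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Decreasing $\alpha$ only enlarges the class of objectives, so we may assume that $\kappa\leq d$. Put $a=55/\kappa$. We will construct objectives which are $\frac45a$-strongly convex and coordinate-wise $(11+\frac65a)$-smooth. The ratio of these constants is $\kappa/4+3/2\leq\kappa$, so a fixed rescaling puts these objectives in the required class. We treat the output of the method as one additional query.

First suppose that the method makes fewer than $N_0$ queries. Running it on $f=F+\frac a2\|\cdot\|^2$ defines a deterministic method for $F$. Theorem \ref{core} gives $f(0)\leq0$, $f(\hat x)\geq-2\Delta$ and $\min f\leq-5\Delta$. Consequently
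$$f(\hat x)-\min f\geq\tfrac35|\min f|>\tfrac12\big(f(0)-\min f\big).$$
This shows that $N(\epsilon)\geq N_0$ for all $\epsilon\leq\frac12$.

Next suppose that the method makes fewer than $kN_0$ queries, and divide them into $k$ phases of length at most $N_0$. Let $\lambda=\rho/R=d^{-6}$, $f_0(x)=\frac a2\|x\|^2$ and $z_0=0$. Assume that after $j$ phases we have a function $f_j$ which reproduces all answers so far. Assume also that $f_j$ equals $\frac a2\|x-z_j\|^2$ plus a constant on $\Ball(z_j,\lambda^jR)$, and that no point of this ball has been queried. We set
$$f_{j+1}(x)=f_j(x)+\lambda^{2j}P\big((x-z_j)/\lambda^j\big),\qquad z_{j+1}=z_j+\lambda^jz.$$
Here $P$ and $z$ come from Lemma \ref{localize}. The lemma applies because, with $f_j$ and the previous answers fixed, running the next phase on $f_{j+1}$ is a deterministic method for $P$.

The new term is supported in $\Ball(z_j,\lambda^jR)$, so the previous answers are unchanged. Parts (iii) and (iv) of the lemma give the induction hypothesis on the smaller ball $\Ball(z_{j+1},\lambda^{j+1}R)$. Moreover, $\nabla^2f_j=aI$ inside $\Ball(z_j,\lambda^jR)$. By induction, $f_k$ has a Lipschitz gradient and satisfies $\nabla^2f_k\succeq\frac45aI$ and $\partial_i^2f_k\leq11+\frac65a$ almost everywhere. Mollifying and passing to the limit gives the required strong convexity and coordinate-wise smoothness.

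The minimizer of $f_k$ is $z_k$, and the output lies outside $\Ball(z_k,\lambda^kR)$. So the error of the output is at least $\frac25a\lambda^{2k}R^2\geq22\lambda^{2k}R^2/d$. Since $\|z_k\|\leq R$ and $11+\frac65a\leq44$, Lemma \ref{jensen} bounds the initial error by $22dR^2$. The relative error is therefore at least $d^{-12k-2}\geq d^{-14k}$. Thus $N(\epsilon)\geq kN_0$ whenever $\epsilon<d^{-14k}$. Combining the two cases,
$$N(\epsilon)\geq\frac{N_0}3\Big(1+\frac{\log(1/\epsilon)}{14\log d}\Big),$$
which is the claimed bound.
\end{proof}

\section{Discrete Dynamics with Multiple Step Sizes}\label{multirate}
When the $L_i$ differ, a deterministic method can gain by treating the coordinates separately. Lemma \ref{jensen} bounds the potential by that of $d$ independent oscillators with frequencies $\sqrt{L_i/\theta_i}$. If each coordinate could be integrated with its own step size, the work per unit time would be the sum of these frequencies. This sum is smallest when $\theta_i$ is proportional to $L_i^{1/3}$, and it then equals $S^{3/2}$, where
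$$S=\sum_{i=1}^dL_i^{1/3}.$$
The next theorem shows that this count is nearly correct.

\begin{theorem}\label{unequal}
Let $d\geq d_0$ and $0<\epsilon\leq\frac12$. For any $L_i\geq\alpha$ and any integer $1\leq K\leq\log_2d$,
\begin{equation}\label{upper}
    N(\epsilon)\leq d^{1/K}(C\log d)^K\,\frac{S^{3/2}}{\sqrt\alpha}\log\frac1\epsilon,
\end{equation}
and this is achieved using partial derivatives only. If $2\alpha\leq L_i\leq d^{3/4}\alpha$ for all $i$, then
\begin{equation}\label{lower}
    N(\epsilon)\geq\frac c{\log^4d}\,\frac{S^{3/2}}{\sqrt\alpha}\log\frac1\epsilon.
\end{equation}
\end{theorem}

With $K=\lceil\sqrt{\log d/\log\log d}\,\rceil$, the prefactor in \eqref{upper} is $d^{o(1)}$. Some upper limit on the $L_i$ is needed in \eqref{lower}, since the cost of a cutting plane method depends on them only logarithmically.

As an example, let $d^{3/4}$ coordinates have $L_i=d^{3/4}\alpha$ and let the rest have $L_i=2\alpha$. At constant accuracy, the usual bound for accelerated gradient descent is $O(d^{7/4})$ queries. The deterministic complexity is $d^{3/2+o(1)}$, and the randomized bound \eqref{randomized} is $O(d^{9/8})$.

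Our method nests several copies of Siegel's discretization of \eqref{dynamics}, for which we recall the following guarantee.

\begin{theorem}[Theorem 3 in \cite{siegel}]\label{siegeltheorem}
Let $\phi$ have a minimizer $x^*$, and let $s,\mu>0$. Starting from $x_0$ and $v_0=0$, iterate
\begin{equation}\label{scheme}
\begin{aligned}
    x_n'&=x_n+sv_n,&v_n'&=v_n-(1+s\sqrt\mu)^{-1}(s\sqrt\mu\,v_n+sg_n)-s\sqrt\mu\,v_n',\\
    x_{n+1}&=x_n'-\delta_n,&v_{n+1}&=v_n'+(1+s\sqrt\mu)^{-1}\sqrt\mu\,\delta_n.
\end{aligned}
\end{equation}
Suppose that at each step the vectors $g_n$ and $\delta_n$ are such that, for all $z$,
\begin{equation}\label{decrease}
    \phi(x_{n+1})-\phi(z)\leq\langle g_n,x_n'-z\rangle-\frac\mu2\|x_n'-z\|^2-\frac{s^2}2\|g_n\|^2.
\end{equation}
Then $\phi(x_n)-\phi(x^*)\leq(1+s\sqrt\mu)^{-n}\big(\phi(x_0)-\phi(x^*)+\frac\mu2\|x_0-x^*\|^2\big)$.
\end{theorem}

To obtain \eqref{decrease} with a large step, we take an approximate backward step in the stiff coordinates and a forward step in the others. This idea is used for two blocks in \cite{kovalev}, and the relative error criterion is of the type used in \cite{monteiro}. We compute the backward step by running \eqref{scheme} again with a smaller step size.

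\begin{proof}[Proof of Theorem \ref{unequal}]
Apply Lemma \ref{jensen} with $\theta_i=L_i^{1/3}/S$, and put $M_i=L_i/\theta_i$, so that $\sum_i\sqrt{M_i}=S^{3/2}$. Let $b=d^{1/K}\geq2$ and $\omega_k=b^kS^{3/2}/d$ for $0\leq k\leq K$. Then $\alpha\leq\omega_0^2$ and $\sqrt{M_i}\leq\omega_K$. Assign coordinate $i$ to the group $I_k$, where $k\geq1$ is the least index with $\sqrt{M_i}\leq\omega_k$. Writing $J_k=I_k\cup\dots\cup I_K$, we have
\begin{equation}\label{work}
    \sum_{k=1}^K\omega_k|J_k|\leq2\sum_{k=1}^K\omega_k|I_k|\leq2b\sum_i\big(\sqrt{M_i}+\omega_0\big)=4bS^{3/2}.
\end{equation}

A problem of level $k$ is the minimization of a function $\phi$ of the coordinates in $J_k$, of the following form. We freeze the other coordinates of $f$ and add a known quadratic with Hessian $(\sum_{1\leq l<k}\omega_l^2)I\preceq\omega_k^2I$. Such a $\phi$ is $2\omega_K^2$-smooth, and it is $2\omega_k^2$-smooth in the block $I_k$. It is also $\alpha_k$-strongly convex, where $\alpha_1=\alpha$ and $\alpha_k=\omega_{k-1}^2$ for $k\geq2$. Note that $\alpha_k\leq\omega_k^2/4$, and that the original problem has level $1$.

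We show by downward induction on $k$ that \eqref{decrease} can be enforced at level $k$, with $s=1/(2\omega_k)$ and $\mu=\alpha_k/2$. Once this is known for some $k\geq2$, we have $s\sqrt\mu\geq1/(3b)$ and $\omega_K^2/\alpha_k\leq d^2$. By Theorem \ref{siegeltheorem}, $Cb\log d$ steps at that level then shrink the distance to the minimizer by a factor $8d^2$.

Consider one step at level $k$, and write $x=x_n'$, $\omega=\omega_k$, $I=I_k$ and $J=J_{k+1}$. If $J$ is empty, as it is for $k=K$, set $y=x$. Otherwise, minimize $\phi(y)+\frac{\omega^2}2\|y-x\|^2$ over the points $y$ which agree with $x$ on $I$. This is a problem of level $k+1$, with minimizer $y^*$, say. Starting from $x$, we use $Cb\log d$ steps to find $y$ with $\|y-y^*\|\leq\|x-y^*\|/(8d^2)$. Now set
$$g_n=g=\nabla\phi(y),\qquad x_{n+1}=y-\frac{g_I}{2\omega^2},$$
where $g_I$ and $g_J$ denote the parts of $g$ in the two blocks. The gradient of the inner objective at $y$ is $g_J+\omega^2(y-x)$. Its norm is at most $2\omega_K^2\|y-y^*\|\leq\frac{\omega^2}2\|y-x\|$. Hence
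\begin{equation}\label{inner}
    \langle g,y-x\rangle\leq-\frac{\omega^2}2\|y-x\|^2,\qquad\|g_J\|\leq\frac{3\omega^2}2\|y-x\|,
\end{equation}
and both bounds are trivial when $J$ is empty.

We now combine smoothness in the block $I$, strong convexity, the inequality $\|y-z\|^2\geq\frac12\|x-z\|^2-\|y-x\|^2$, and \eqref{inner}. For every $z$, this gives
\begin{align*}
    \phi(x_{n+1})-\phi(z)&\leq\langle g,y-z\rangle-\frac{\alpha_k}2\|y-z\|^2-\frac{\|g_I\|^2}{4\omega^2}\\
    &\leq\langle g,x-z\rangle-\frac{\alpha_k}4\|x-z\|^2-\frac{3\omega^2}8\|y-x\|^2-\frac{\|g_I\|^2}{4\omega^2}\\
    &\leq\langle g,x-z\rangle-\frac{\alpha_k}4\|x-z\|^2-\frac{\|g\|^2}{8\omega^2}.
\end{align*}
This is \eqref{decrease}, and the induction is complete.

By Theorem \ref{siegeltheorem}, level $1$ needs at most $C\omega_1\alpha^{-1/2}\log(1/\epsilon)$ steps. So the total number of steps at level $k$ is at most $(C\log d)^k\omega_k\alpha^{-1/2}\log(1/\epsilon)$. Apart from its call to the next level, each such step evaluates $|J_k|$ partial derivatives. Summing over $k$ and using \eqref{work} proves \eqref{upper}.

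For \eqref{lower}, order the coordinates so that $L_1\geq\dots\geq L_d$, and let $p$ maximize $p^3L_p$. Then $L_i^{1/3}\leq pL_p^{1/3}/i$ for all $i$, so
$$S^{3/2}\leq(1+\log d)^{3/2}p^{3/2}\sqrt{L_p}.$$
Also $p^3d^{3/4}\alpha\geq p^3L_p\geq d^3L_d\geq d^3\alpha$. Hence $p\geq d^{3/4}$ and $2\leq L_p/\alpha\leq p$. Consider the objectives $\tilde f(x_1,\dots,x_p)+\frac\alpha2\sum_{i>p}x_i^2$, where $\tilde f$ is $\alpha$-strongly convex and coordinate-wise $L_p$-smooth. A method for these objectives yields a method for $\tilde f$ with the same cost and accuracy. So Theorem \ref{main} in dimension $p$ gives $N(\epsilon)\geq c\,p^{3/2}\sqrt{L_p/\alpha}\,\log(1/\epsilon)/\log^{5/2}d$, and \eqref{lower} follows.
\end{proof}

\section{Deterministic Methods in the Convex Case}\label{convex}
The same construction applies without strong convexity. Let $f$ be convex and coordinate-wise $L$-smooth. With $N\geq d$ queries, accelerated gradient descent started at the origin guarantees $f(\hat x)-f(w)\leq Cd^3L\|w\|^2/N^2$ for every $w$. The known randomized rate has $d^2$ in place of $d^3$ \cite{allenzhu,nesterovstich}. In the following range of $N$, the extra factor cannot be removed, up to logarithms.

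\begin{theorem}
Let $d\geq d_0$, $L,R>0$ and $d^{3/2}\leq N\leq c\,d^2/\log^{3/2}d$. For every deterministic method making at most $N$ queries, there is a convex, coordinate-wise $L$-smooth function $f$ such that
$$f(\hat x)-\min_{\|w\|\leq R}f(w)\geq c\,\frac{d^3LR^2}{N^2\log^3d}.$$
\end{theorem}
\begin{proof}
Take $\kappa=CN^2d^{-3}\log^3d$, with $C$ large enough that $N_0\geq N+1$ in Theorem \ref{core}. The assumptions on $N$ ensure that $2\leq\kappa\leq d$. Put $\lambda=R\sqrt{a/(2\Delta)}$, and run the method on $f(x)=\frac{L\lambda^2}{11}F(x/\lambda)$, treating its output as a query. This is a deterministic method for $F$, so Theorem \ref{core} supplies $F$ and $w$. We have $\|\lambda w\|\leq R$ and
$$f(\hat x)-f(\lambda w)\geq\frac{L\lambda^2}{11}\cdot4\Delta=\frac{10LR^2}\kappa,$$
which is the claimed bound.
\end{proof}

\section{Conclusion}
For equal smoothness constants and $2\leq\kappa\leq d$, the factor $\sqrt d$ which accelerated coordinate descent gains in the worst case is due to its randomness. No deterministic choice of query points, directions, step sizes or momentum recovers more than a polylogarithmic part of it. With unequal constants, a deterministic method can still gain by giving stiff coordinates smaller time steps. In the range covered by Theorem \ref{unequal}, this achieves the best possible complexity up to a factor $d^{o(1)}$.

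Several questions remain. Our hard objectives are not quadratic, and we do not know whether the $O(d^{4/3}\kappa^{1/3})$ queries used by conjugate gradients are optimal for deterministic methods on quadratics. We also do not know whether the factor $d^{o(1)}$ in \eqref{upper} can be made polylogarithmic, or how the complexity behaves for general constants $L_i$ above $d^{3/4}\alpha$. Finally, since some randomness is needed to attain \eqref{randomized}, it would be interesting to know how many random bits suffice.

\end{document}
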